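# Every Smooth Loss Is an Inconsistency: A Sharp Universality Theorem for Probabilistic Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson (2022) showed that many standard losses equal the inconsistency of a probabilistic dependency graph (PDG), and proposed inconsistency as a universal loss. We determine the extent of that universality. For a predictor with $m$ inputs and $n$ labels, we prove that every positive smooth loss is exactly the inconsistency of a PDG with finite confidences and $k$ copies of the predictor, if and only if $k(m-1)\ge m(n-1)$. When $m\ge n$, the threshold is one copy per label. Below the threshold, even uniform approximation fails. We also characterize all PDG losses, bounded or not, of conditional and of unconditional models held with finite confidence. As a consequence, among smooth increasing transforms of smooth $f$-divergences, only transforms of Rényi divergences of order in $(0,1)$ can be inconsistencies of two such unconditional beliefs. Finally, inconsistency need not be quasi-convex in a conditional distribution, which answers a question of Richardson et al. (2026).

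## 1 INTRODUCTION

One way to justify a loss function is to derive it from a model. Probabilistic dependency graphs (Richardson and Halpern 2021) offer a general procedure for doing so: place the predictor among one's other beliefs, and measure how much they conflict. Richardson (2022) recovered cross entropy, squared error, Rényi divergences and the ELBO in this way, and argued that PDG inconsistency is a universal loss function.

That argument proceeds one loss at a time. Its most general step (Richardson 2022, §9) produces expected costs, which are linear in the model, and requires infinite confidence in the model. In the supervised setting, it also sends the weight $\gamma$ on structural information to infinity. Later work has lengthened the list. Richardson et al. (2026) obtain objectives for GANs and GFlowNets, using confidences that may be negative or depend on the parameters.

Less is known about the class of all inconsistencies. Inconsistency is the value of an exponential conic program (Richardson, Halpern, and De Sa 2023). It is convex in unconditional beliefs, and more generally in log-concave parameterizations of them (Richardson et al. 2026, Proposition 1). The latter paper notes that convexity can fail for conditional beliefs, and asks whether quasi-convexity survives. To our knowledge, no earlier result says which losses are inconsistencies and which are not.

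We answer that question for models on finite sets. Our main result concerns a predictor $h(Y|X)$ with $m\ge2$ inputs and $n$ labels, which may appear on several edges of an otherwise fixed PDG. With
$$k^*=\left\lceil \frac{m(n-1)}{m-1}\right\rceil$$
such edges, *every* positive smooth function of $h$ is an inconsistency. The equality is exact, it holds at $\gamma=0$, and all confidences are finite and equal. With fewer than $k^*$ edges, no choice of latent variables, beliefs or confidences can approximate any strictly concave loss arbitrarily well.

Section 3 presents this theorem, and Section 4 describes the obstructions below the threshold. Section 5 characterizes unbounded losses, and shows that unconditional models are much more constrained than conditional ones. We then apply the results to statistical distances and to expected costs.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, $\mathrm H$ for entropy, and $\boldsymbol D$ for relative entropy, with natural logarithms. A cpd is a conditional probability distribution. We often use the Gibbs variational formula: for a distribution $q$ on a finite set and a function $a\ge0$,
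$$\min_\nu\big[\boldsymbol D(\nu\,\|\,q)-\mathbb E_\nu\log a\big]=-\log\mathbb E_q\,a. \tag{1}$$

**Definition 1** (Richardson and Halpern 2021)**.** A PDG $\mathcal M$ consists of finitely many variables and edges. Each edge $e$ has source variables $S_e$, target variables $T_e$, a cpd $p_e(T_e|S_e)$, and a confidence $\beta_e\in(0,\infty]$. The *incompatibility* of a joint distribution $\mu$, and the *inconsistency* of $\mathcal M$, are
$$Inc_{\mathcal M}(\mu)=\sum_e\beta_e\,\boldsymbol D\big(\mu(S_e,T_e)\,\big\|\,\mu(S_e)\,p_e\big),\qquad \langle\!\langle\mathcal M\rangle\!\rangle=\inf_\mu Inc_{\mathcal M}(\mu),$$
where $\infty\cdot0=0$. □

We omit the structural weights, because we always take $\gamma=0$. Since relative entropy is jointly convex, $Inc$ is convex in $\mu$.

Fix $m\ge1$ and $n\ge2$, and let $\mathcal H$ be the set of cpds $h(y|x)$ from $[m]$ to $[n]$. Write $h_x$ for the row $h(\cdot|x)$. Let $\mathcal H^\circ$ contain the cpds with positive entries, and $\mathcal H_\delta$ those with entries at least $\delta>0$. The entries $h(j|x)$ with $j<n$ identify $\mathcal H$ with a convex body in $\mathbb R^d$, where $d=m(n-1)$. The inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$ refer to these coordinates.

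**Definition 2.** A *context with $k$ copies* is a PDG $\mathcal C$ in which $k$ edges $X_i\to Y_i$ have been left without a cpd. Here $X_i$ has values $[m]$, $Y_i$ has values $[n]$, and the edge has finite confidence $\beta_i$. The other edges form the *background*, which we assume has finite inconsistency. Attaching $h$ to all $k$ edges gives a PDG $\mathcal C[h]$, and the *loss* of $\mathcal C$ is $L_{\mathcal C}(h)=\langle\!\langle\mathcal C[h]\rangle\!\rangle$. □

The background does not depend on $h$, but is otherwise arbitrary (see Appendix A). Let $F(\mu)$ be its incompatibility, and put $\nu_i=\mu(X_i,Y_i)$, $w_i=\mu(X_i)$ and $N_\mu=\sum_i\beta_i\nu_i$. The incompatibility of $\mu$ with $\mathcal C[h]$ is
$$\begin{aligned}Inc_h(\mu)&=F(\mu)+\sum_i\beta_i\boldsymbol D(\nu_i\,\|\,w_ih)\\&=F(\mu)-\sum_i\beta_i\mathrm H_\mu(Y_i|X_i)-\sum_{x,y}N_\mu(x,y)\log h(y|x).\end{aligned}\tag{2}$$

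We borrow one device from Richardson (2022, §9). Given a variable $W$ and a cost $c(W)\in[0,\infty]$, add a binary variable $\mathtt T$, the event $\mathtt T=\mathtt t$, and the cpd $\hat c(\mathtt t|w)=e^{-c(w)/\beta}$, each with confidence $\beta$. A distribution of finite incompatibility must have $\mathtt T=\mathtt t$, and these two edges then contribute $\mathbb E_\mu c(W)$. We call this a *cost edge*.

The regularity condition that matters is a version of semiconcavity (see Cannarsa and Sinestrari 2004).

**Definition 3.** For $A>0$, a real function $L$ on $S\subseteq\mathcal H$ is *$A$-semiconcave* if for each $g\in S$ there is $\xi^g\in\mathbb R^d$ with $\|\xi^g\|_\infty\le A$ and
$$L(h)\le L(g)+\langle\xi^g,h-g\rangle+A\|h-g\|^2\quad\text{for all }h\in S.\tag{3}$$
It is *semiconcave* if this holds for some $A$. □

Every $C^2$ function on $\mathcal H$ is semiconcave, as is every minimum of finitely many such functions. Semiconcave functions are Lipschitz. Away from the boundary, every PDG loss has this property.¹

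**Lemma 1.** *The loss of a context is semiconcave on each $\mathcal H_\delta$. In particular, it is finite and continuous on $\mathcal H^\circ$.*

¹ Proofs are in Appendix B.

## 3 ARBITRARY LOSSES AS INCONSISTENCIES

A conditional belief says nothing about how often each input occurs. A PDG can therefore reduce conflict by moving probability to inputs on which the predictor does well. One copy of $h$ is enough to see the effect.

**Proposition 2.** *Let $a:[m]\times[n]\to[0,1]$. The context with one copy $X\to Y$ and a cost edge $-\log a(X,Y)$, all with confidence $1$, has loss*
$$L(h)=-\log\max_x\sum_ya(x,y)\,h(y|x).$$
*Already for $m=n=2$, this loss can fail to be quasi-convex. It can also be constant on an open set while exceeding its minimum there.*

The first assertion about $m=n=2$ answers the quasi-convexity question of Richardson et al. (2026, §3). The second shows that their accompanying conjecture, that gradient flow in a conditional belief reaches a global minimum, needs further hypotheses.

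With several copies of $h$, there are several input distributions to adjust. Together they have $k(m-1)$ degrees of freedom, while $h$ has $m(n-1)$. Our main theorem says that this comparison decides universality.

**Theorem 3** (Universality)**.** *For $m,k\ge1$ and $n\ge2$, the following are equivalent.*

*(a) $k(m-1)\ge m(n-1)$.*

*(b) Let $L$ be any semiconcave function on a nonempty $S\subseteq\mathcal H$ with $\inf L>0$. For every sufficiently large finite $\beta$, there is a context with $k$ copies, discrete variables, and all confidences equal to $\beta$, such that*
$$\langle\!\langle\mathcal C[h]\rangle\!\rangle=L(h)\quad\text{for all }h\in S.$$

*(c) Every continuous $L:\mathcal H\to[0,\infty)$ is a uniform limit of losses of contexts with $k$ copies and finite-valued variables.*

*(d) Some continuous, strictly concave function on $\mathcal H$ is a uniform limit of losses of contexts with $k$ copies.*

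Positivity in (b) can be arranged by adding a constant. Dividing all confidences by $\beta$ divides the loss by $\beta$. So, up to a constant and a choice of units, every smooth loss comes from a PDG in which every edge has the default confidence $1$.

Together with Lemma 1, the theorem gives an exact description, in which copies beyond $k^*$ add nothing.

**Corollary 3.1.** *Let $m\ge2$, let $S\subseteq\mathcal H_\delta$ be nonempty, and let $L:S\to\mathbb R$ have $\inf L>0$. Then $L$ agrees on $S$ with the loss of some context if and only if it is semiconcave. In that case $k^*$ copies and a single finite confidence suffice.*

The same graph serves for every loss. It has a latent variable $W$, whose values are candidate predictors $g$, a cost edge on $W$, and $k$ branches:
$$\overset{\mathtt t}{\twoheadrightarrow}\boxed{\mathtt T}\xleftarrow{\ \hat c\ }\boxed{W}\xrightarrow{\ \kappa_i\ }\Big(\boxed{X_i}\xrightarrow{\ h\ }\boxed{Y_i}\Big),\qquad i=1,\dots,k.\tag{4}$$
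Here $\kappa_i(X_i,Y_i|W)$ describes the example that a candidate supplies to the $i$th copy.

We want $W=h$ to be the best way to resolve the conflict. The difficulty is that $\mu$ can mix several cheap candidates that average to $h$, which tends to replace $L$ by its convex envelope. To expose such mixtures, we let each candidate record its own entries in its input distributions. The products $w_i(x)g(y|x)$ then reveal second moments of $W$, much as lifting points to a paraboloid puts them in convex position. The next lemma fits this record into the space available.

**Lemma 4.** *Suppose $k(m-1)\ge m(n-1)$. There are injections $\sigma(x,\cdot):[n]\to[k]$, one for each $x\in[m]$, with the following property. For every $g\in\mathcal H$ and $\zeta\in\mathbb R^d$ with $\|\zeta\|_\infty\le1/(6m^2)$, there are distributions $w_1,\dots,w_k$ on $[m]$ such that, for all $x$ and all $j<n$,*
$$\lambda_x:=w_{\sigma(x,n)}(x)\ge\frac1m,\qquad w_{\sigma(x,j)}(x)=\frac{1+g(j|x)}{3m}\,\lambda_x-\zeta(x,j).$$

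The perturbation $\zeta$ will carry the slope of $L$ at $g$. This is what makes equality possible at finite confidence.

**Proposition 5.** *Suppose $k(m-1)\ge m(n-1)$. Let $L\ge L_0>0$ be $A$-semiconcave on $S$, and let*
$$36\,k\,m^4A\max\{2n,\ A/L_0\}\le\beta<\infty.$$
*For each $g\in S$ there are a cost $c(g)\ge0$ and distributions $\kappa_i(\cdot|g)$ and $\nu_i^g$ on the support of $g$, with the following property. If $W$ ranges over any nonempty countable $G\subseteq S$, then the context (4), with all confidences $\beta$, satisfies*
$$L(h)\le\langle\!\langle\mathcal C[h]\rangle\!\rangle\le\inf_{g\in G}\Big[L(g)+\beta\sum_i\mathbb E_{\nu_i^g}\log\frac{g(y|x)}{h(y|x)}\Big]\quad\text{for all }h\in S.\tag{5}$$

A suitable dense $G$ gives part (b) of Theorem 3, and a finite $G$ gives part (c).

## 4 THE PRICE OF TOO FEW COPIES

If two predictors are best reconciled with the background using the same input distributions, then the two reconciliations can be averaged. Below the threshold, the Borsuk–Ulam theorem forces such a coincidence.

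**Proposition 6.** *Let $L$ be the loss of a context with $k$ copies, where $k(m-1)<m(n-1)$. If the closed ball of radius $\rho>0$ about $h$ lies in $\mathcal H^\circ$, then*
$$L(h)\le\max_{\|v\|=\rho}\frac{L(h+v)+L(h-v)}2.$$

With fewer copies than labels there is a second obstruction, in the form of a maximum principle.

**Proposition 7.** *Let $L$ be the loss of a context with $k$ copies. For all $h\in\mathcal H^\circ$,*
$$L(h)\le\sup\{L(h'):\text{every row of }h'\text{ has at most }k\text{ nonzero entries}\}.$$

This gives an exact approximation error for a familiar loss. Let $\bar{\mathrm H}(h)=\frac1m\sum_x\mathrm H(h_x)$ be the penalty used in entropy minimization (Grandvalet and Bengio 2004).

**Corollary 7.1.** *For $1\le k\le n$, with $\mathcal C$ ranging over contexts with $k$ copies,*
$$\inf_{\mathcal C}\ \sup_{h\in\mathcal H}\big|L_{\mathcal C}(h)-\bar{\mathrm H}(h)\big|\ \ge\ \frac12\log\frac nk.$$
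*Equality holds whenever $k$ divides $n$ and $k\le m$.*

## 5 UNBOUNDED LOSSES AND GENERATIVE MODELS

Losses such as cross entropy diverge at the boundary, so Theorem 3 represents them only away from it. To describe losses on all of $\mathcal H^\circ$, we extend them to unnormalized tables. For a positive $m\times n$ matrix $z$, let $|z_x|$ be the sum of row $x$, and let $\bar z\in\mathcal H^\circ$ be its normalization. For $B\in(0,\infty)^m$, define
$$L^B(z)=L(\bar z)-\sum_xB_x\log|z_x|.$$
We say that $L^B$ is *concave in the logits* if $\theta\mapsto L^B(e^\theta)$ is concave, where the exponential is taken entrywise.

**Theorem 8** (Conditional Models)**.** *Let $m\ge2$ and $L:\mathcal H^\circ\to[0,\infty)$. Up to an additive constant, $L$ is the loss of a context on $\mathcal H^\circ$ if and only if $L^B$ is concave in the logits for some $B$. In that case, any $k$ with $k(m-1)\ge mn$ suffices.*

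Generative models enter a PDG differently. In an *unconditional context*, each blank edge has no source, has finite confidence, and receives one specified row $h_x$. Thus $h$ is a list of $m$ separate beliefs, each of which may be used any number of times. There are no input distributions to adjust, and exactly one further condition appears.

**Theorem 9** (Unconditional Models)**.** *Let $L:\mathcal H^\circ\to[0,\infty)$ and $B\in(0,\infty)^m$. Then $L$ is the loss on $\mathcal H^\circ$ of an unconditional context with total confidence $B_x$ in each $h_x$, if and only if $L^B$ is convex in $z$ and concave in the logits. In that case, one edge per belief suffices.*

The necessity of convexity comes from the argument behind Proposition 1 of Richardson et al. (2026), applied to unnormalized tables. The converse is related to the theory of Bregman–Moreau envelopes (Bauschke, Dao, and Lindstrom 2018). Its convex-analytic step is an entropic analog of the duality between relative strong convexity and anisotropic smoothness (Laude, Themelis, and Patrinos 2021, Theorem 4.6). Their hypotheses exclude the entropy, so we give a direct proof.

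**Corollary 9.1.** *If a single distribution $p$ appears in an unconditional context with total confidence $B<\infty$, then $e^{-L(p)/B}$ is concave on the open simplex. In particular, no nonconstant expected cost $\mathbb E_p\,c$ is the loss of such a context.*

Richardson (2022, §9) observed that his PDG for $\mathbb E_p\,c$ needs infinite confidence in $p$. The corollary shows that no other background avoids this.

## 6 RIGIDITY OF STATISTICAL DISTANCES

Two beliefs $p$ and $q$ about one variable, with finite confidences $r$ and $s$, have inconsistency
$$-(r+s)\log\sum_yp(y)^\alpha q(y)^{1-\alpha},\qquad\alpha=\frac r{r+s},$$
a multiple of a Rényi divergence (Richardson 2022, Lemma 10). A richer background might be expected to yield other $f$-divergences $\boldsymbol D_f(p\|q)=\sum_yq(y)f(p(y)/q(y))$, at least after a change of scale. It does not.

**Proposition 10.** *Let $n\ge4$. Let $f$ be $C^2$ on $(0,\infty)$ with $f(1)=0$ and $f''>0$, and let $[0,R)$ be the range of $\boldsymbol D_f$ on pairs of positive distributions on $[n]$. Let $\psi:[0,R)\to\mathbb R$ be $C^2$ on $(0,R)$, with $\psi'>0$ there. If $\psi(\boldsymbol D_f(p\|q))$ is the loss of an unconditional context on such pairs, then*
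$$\boldsymbol D_f(p\|q)=C\Big(1-\sum_yp(y)^\alpha q(y)^{1-\alpha}\Big)\quad\text{for some }C>0,\ \alpha\in(0,1),$$
*and $\psi''>0$ on $(0,R)$.*

Within this class, then, Rényi divergences of order in $(0,1)$ and their transforms are all that finite confidences can produce. Moreover, $\psi$ cannot be the identity. The KL, Jensen–Shannon and squared Hellinger divergences are therefore not inconsistencies of two unconditional beliefs that are both held with finite confidence.

## 7 A CONCRETE EXAMPLE: EXPECTED COST

We return to the supervised example of Richardson (2022, §9). Given a data distribution $\Pr_{\mathcal D}$ and a cost $\ell:[n]^2\to[0,1]$, let
$$\mathcal L(h)=\mathbb E_{(x,y)\sim\Pr_{\mathcal D}}\ \mathbb E_{y'\sim h_x}\ \ell(y,y').$$
The PDG given there recovers $\mathcal L$ with infinite confidences, in the limit $\gamma\to\infty$. But $\mathcal L$ is affine, with slopes at most $1$ in absolute value, so Proposition 5 applies to $1+\mathcal L$ with $A=L_0=1$.

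For $m\ge n$, the context (4) with $n$ copies and all confidences $72n^2m^4$ therefore has loss exactly $1+\mathcal L(h)$ on all of $\mathcal H$. Neither limit is needed. For binary labels, two copies suffice, however many inputs there are. The same two copies can represent, up to a constant, the sum of $\mathcal L$ and any smooth regularizer, convex or not.

## 8 FINAL REMARKS

PDG inconsistency is universal for conditional models once the model appears $k^*$ times, and not before. For unconditional models it is never universal, and Theorem 9 describes its limits.

Universality does not make every loss well motivated. The background in (4) is tailored to the loss, and exact equality uses a countably infinite latent variable. Since every smooth loss has such a model, a case for a particular loss has to rest on the plausibility of its model.

We have not optimized the confidence in Proposition 5. Nor do we know the least number of copies in Theorem 8: the number given there exceeds the lower bound $k^*$ by at most two.

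## References

Bauschke, H. H., M. N. Dao, and S. B. Lindstrom (2018). Regularizing with Bregman–Moreau envelopes. arXiv:1705.06019.

Cannarsa, P. and C. Sinestrari (2004). *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser.

Grandvalet, Y. and Y. Bengio (2004). Semi-supervised learning by entropy minimization. *NIPS*.

Laude, E., A. Themelis, and P. Patrinos (2021). Dualities for non-Euclidean smoothness and strong convexity under the light of generalized conjugacy. arXiv:2112.08886.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.

Richardson, O. E. (2022). Loss as the inconsistency of a probabilistic dependency graph: Choose your model, not your loss function. *AISTATS*. arXiv:2202.11862.

Richardson, O. E. and J. Y. Halpern (2021). Probabilistic dependency graphs. *AAAI*. arXiv:2012.10800.

Richardson, O. E., J. Y. Halpern, and C. De Sa (2023). Inference for probabilistic dependency graphs. *UAI*. arXiv:2311.05580.

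Richardson, O. E., M. Samiei, M. Shakerinava, J. D. Viviano, A. El Kabid, A. Parviz, and Y. Bengio (2026). Local inconsistency resolution: The interplay between attention and control in probabilistic models. *AISTATS*. arXiv:2604.17140.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

## A CONVENTIONS FOR CONTEXTS

**What counts as a copy.** A context sees $h$ only as the cpd on its blank edges, which may share variables. It is not handed $h$ as the observed value of a parameter variable; if it were, a cost edge would trivially produce any loss. An edge $(X,Z)\to Y$ whose cpd ignores $Z$ is not a copy either. It is a stronger belief, since it also asserts that $Y$ is independent of $Z$ given $X$.

**The background.** All necessary conditions and lower bounds allow background variables with arbitrary measurable spaces of values, Markov kernels as cpds, and infinite background confidences. They use only that $F$ is convex, nonnegative, and somewhere finite. The constructions for Theorems 8 and 9 use infinite background confidences. The construction for Theorem 3 does not.

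**Infinite confidence in the model.** Losses increase with the confidences $\beta_i$. The inequalities of Propositions 6 and 7 therefore pass to the limit of the losses as $\beta_i\to\infty$, with the maximum replaced by a supremum. Taking this limit does not lower the threshold.

## B PROOFS

### B.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** By (2), $L=L_{\mathcal C}$ is finite on $\mathcal H^\circ$. For $g,h\in\mathcal H^\circ$ and any $\mu$,
$$L(h)\le Inc_h(\mu)=Inc_g(\mu)+\sum_{x,y}N_\mu(x,y)\log\frac{g(y|x)}{h(y|x)}.$$
The tables $N_\mu$ are nonnegative, with total mass $\sum_i\beta_i$. Choose a minimizing sequence for $Inc_g$ along which they converge to some $N$. Then $L(h)\le L(g)+\sum N\log(g/h)$ for all $h\in\mathcal H^\circ$.

The last sum vanishes at $h=g$. On the convex set $\mathcal H_\delta$, its first and second derivatives in $h$ are bounded independently of $g$ and $N$. Taylor's theorem gives (3). □

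**Proof of Proposition 2.** The incompatibility is
$$\sum_x\mu(x)\Big[\boldsymbol D(\mu(Y|x)\,\|\,h_x)-\mathbb E_{\mu(Y|x)}\log a(x,Y)\Big].$$
Minimizing each bracket by (1), and then minimizing over $\mu(X)$, gives the formula.

Let $m=n=2$, and write $(u,v)=(h(1|1),h(1|2))$. If $a(x,y)=\mathbf 1[y=1]$, then $L=-\log\max\{u,v\}$. This vanishes at $(1,0)$ and $(0,1)$, but equals $\log2$ at their midpoint. The failure of quasi-convexity persists if we add a uniform belief on $X$ with confidence $\varepsilon<1$, since that raises $L$ by at most $\varepsilon\log2$.

If instead $a(1,y)=\frac12$ and $a(2,y)=\mathbf 1[y=1]$, then $L=-\log\max\{\frac12,v\}$. This equals $\log2$ whenever $v<\frac12$, while its minimum is $0$. □

**Proof of Lemma 4.** The hypothesis implies $m\ge2$ and $k\ge n$, and can be rewritten as $k\le m(k-n+1)$. We can therefore assign each copy $i$ an *owner* $o(i)\in[m]$, so that no input owns more than $k-n+1$ copies. For each $x$, choose distinct copies $\sigma(x,1),\dots,\sigma(x,n-1)$ that $x$ does not own. Let $\sigma(x,n)$ be any other copy.

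For $\lambda\in[1/m,1]^m$ and $x\ne o(i)$, define
$$w_i(x;\lambda)=\begin{cases}\dfrac{1+g(j|x)}{3m}\lambda_x-\zeta(x,j)&\text{if }i=\sigma(x,j)\text{ with }j<n,\\[2mm]1/m&\text{otherwise.}\end{cases}$$
The first expression lies between $\frac1{3m^2}-\frac1{6m^2}>0$ and $\frac2{3m}+\frac1{6m^2}\le\frac1m$. Give the remaining mass of $w_i(\cdot;\lambda)$ to $o(i)$. That mass lies in $[1/m,1]$.

Each $w_{\sigma(x,n)}(x;\lambda)$ is either $1/m$ or an owner's mass. So $\lambda\mapsto(w_{\sigma(x,n)}(x;\lambda))_x$ is a continuous map from $[1/m,1]^m$ to itself. By Brouwer's theorem it has a fixed point, at which the $w_i$ have the required properties. □

**Proof of Proposition 5.** Put $K=6m^2A$ and $\eta=1/(3m)\le1/6$. The assumption on $\beta$ gives
$$\beta\ge2K,\qquad 2knK^2/\beta\le A,\qquad kK^2/\beta\le L_0.\tag{6}$$
For $g\in S$, let $w_i^g$ and $\lambda_x^g$ be given by Lemma 4 with $\zeta=\xi^g/K$.

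*Step 1: test functions.* For $h\in\mathcal H$, define
$$t_i^h(x,y)=\begin{cases}K\,\mathbf 1[y=j]&\text{if }i=\sigma(x,j)\text{ with }j<n,\\-K\eta\,(1+h(y|x))\,\mathbf 1[y<n]&\text{if }i=\sigma(x,n),\\0&\text{otherwise,}\end{cases}$$
and set
$$b_i^h(x,y)=t_i^h(x,y)-\sum_{y'}h(y'|x)\,t_i^h(x,y'),\qquad a_i^h=1+b_i^h/\beta.$$
For fixed $i$ and $x$, the values of $t_i^h$ lie in an interval of length at most $K$. Hence
$$|b_i^h|\le K,\qquad a_i^h\ge\tfrac12,\qquad\sum_yh(y|x)\,a_i^h(x,y)=1.\tag{7}$$

Write $\Delta_{xj}=g(j|x)-h(j|x)$. If $i=\sigma(x,j)$ with $j<n$, then $|b_i^g-b_i^h|(x,y)=K|\Delta_{xj}|$. If $i=\sigma(x,n)$, the difference is at most $K\eta\big(\|g-h\|+3\sum_{j<n}|\Delta_{xj}|\big)$, because $s\mapsto s+s^2$ is $3$-Lipschitz on $[0,1]$. So in all cases,
$$|b_i^g-b_i^h|\le K\sqrt n\,\|g-h\|.\tag{8}$$

Let $\mathbb E_i^g$ denote expectation under the distribution $w_i^g(x)g(y|x)$. Since $\sum_yg(y|x)b_i^h(x,y)=\sum_y\Delta_{xy}t_i^h(x,y)$, Lemma 4 gives
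$$\begin{aligned}\sum_i\mathbb E_i^g\,b_i^h&=K\sum_x\sum_{j<n}\Delta_{xj}\Big[w^g_{\sigma(x,j)}(x)-\eta\,(1+h(j|x))\,\lambda_x^g\Big]\\&=K\eta\sum_x\lambda_x^g\sum_{j<n}\Delta_{xj}^2+\langle\xi^g,h-g\rangle\\&\ge2A\|h-g\|^2+\langle\xi^g,h-g\rangle.\end{aligned}\tag{9}$$

*Step 2: the context.* Define $Z_i^g=\mathbb E_i^g(a_i^g)^2$, and
$$\nu_i^g(x,y)=w_i^g(x)\,g(y|x)\,a_i^g(x,y),\qquad\kappa_i(\cdot|g)=\frac{\nu_i^g\,a_i^g}{Z_i^g},\qquad c(g)=L(g)-\beta\sum_i\log Z_i^g.$$
By (7), $\nu_i^g$ and $\kappa_i(\cdot|g)$ are distributions, and $Z_i^g=1+\mathbb E_i^g(b_i^g)^2/\beta^2\le1+K^2/\beta^2$. Thus $c(g)\ge L_0-kK^2/\beta\ge0$.

*Step 3: the upper bound.* Fix $g\in G$. Let $W=g$ and $\mathtt T=\mathtt t$ with certainty, and draw the pairs $(X_i,Y_i)\sim\nu_i^g$ independently. The $i$th copy of $h$ contributes $\beta\,\mathbb E_{\nu_i^g}\log(g\,a_i^g/h)$. The edge $\kappa_i$ contributes $\beta\,\mathbb E_{\nu_i^g}\log(Z_i^g/a_i^g)$. The cost edge contributes $c(g)$. The total is the bracket in (5).

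*Step 4: the lower bound.* Fix $h\in S$ and any $\mu$ of finite incompatibility. By (1) and (7), the $i$th copy of $h$ contributes at least $\beta\,\mathbb E_\mu\log a_i^h(X_i,Y_i)$.

Next apply (1) to the function $1/a_i^h$, conditionally on $W$. It shows that the edge $\kappa_i$ contributes at least
$$-\beta\,\mathbb E_\mu\log a_i^h(X_i,Y_i)-\beta\,\mathbb E_{g\sim\mu(W)}\log\frac{Q_i(g,h)}{Z_i^g},\qquad\text{where }Q_i(g,h)=\mathbb E_i^g\frac{(a_i^g)^2}{a_i^h}.$$
Adding these bounds and the cost edge, we get
$$Inc_h(\mu)\ge\mathbb E_{g\sim\mu(W)}\Big[L(g)-\beta\sum_i\log Q_i(g,h)\Big].\tag{10}$$

The identity $u^2/v=(u-v)^2/v+2u-v$, together with $\mathbb E_i^ga_i^g=1$, gives
$$\beta\,(Q_i(g,h)-1)=\mathbb E_i^g\frac{(b_i^g-b_i^h)^2}{\beta\,a_i^h}-\mathbb E_i^g\,b_i^h.$$
Using $\log Q\le Q-1$ and (6)–(9),
$$\begin{aligned}\beta\sum_i\log Q_i(g,h)&\le\frac{2knK^2}\beta\|h-g\|^2-2A\|h-g\|^2-\langle\xi^g,h-g\rangle\\&\le-A\|h-g\|^2-\langle\xi^g,h-g\rangle.\end{aligned}$$
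By (3), the bracket in (10) is therefore at least $L(h)$ for every $g\in G$. □

**Proof of Theorem 3.** Let $U_g(h)$ denote the bracket in (5).

(a)⇒(b). Divide $S$ into finitely many classes according to support, and let $G$ be a union of countable dense subsets of these classes. Given $h\in S$, choose $g\in G$ tending to $h$ with the same support. Then $L(g)\to L(h)$, and $\log(g/h)\to0$ on that support. So $U_g(h)\to L(h)$, and (5) gives equality.

(a)⇒(c). By the Weierstrass approximation theorem, it suffices to treat a polynomial $L$ that is positive on $\mathcal H$. Apply Proposition 5 with $S=\mathcal H$. Each $U_g:\mathcal H\to(-\infty,\infty]$ is continuous, and $U_g(g)=L(g)$. So for $\varepsilon>0$, the relatively open sets $\{U_g<L+\varepsilon\}$ cover $\mathcal H$. Let $G$ index a finite subcover. Then (5) gives $L\le L_{\mathcal C}\le L+\varepsilon$.

Each of (b) and (c) implies (d), by taking $L(h)=1+d-\|h\|^2$.

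(d)⇒(a). Suppose (a) fails, and let $L^*$ be continuous and strictly concave. Fix a ball as in Proposition 6, whose proof below does not use this theorem. By compactness,
$$\tau:=L^*(h)-\max_{\|v\|=\rho}\tfrac12\big(L^*(h+v)+L^*(h-v)\big)>0.$$
Proposition 6 then forces $\sup|L_{\mathcal C}-L^*|\ge\tau/2$ for every context with $k$ copies. □

Corollary 3.1 follows from Lemma 1 and part (b).

### B.2 Proofs for Section 4

**Proof of Proposition 6.** Let $\Sigma=\{v\in\mathbb R^d:\|v\|=\rho\}$. The Borsuk–Ulam theorem (see Matoušek 2003) says that a continuous map $\Sigma\to\mathbb R^{d-1}$ takes the same value at some pair $v,-v$.

Fix $\varepsilon>0$. By (2) and Lemma 1, the sets
$$O_\mu=\{v\in\Sigma:Inc_{h+v}(\mu)<L(h+v)+\varepsilon\}$$
are open in $\Sigma$, and they cover it. Choose a finite subcover $(O_{\mu_j})$ and a subordinate continuous partition of unity $(\phi_j)$. Put $\mu_v=\sum_j\phi_j(v)\mu_j$. By convexity of $Inc$,
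$$Inc_{h+v}(\mu_v)<L(h+v)+\varepsilon\quad\text{for all }v\in\Sigma.$$

The map $v\mapsto(\mu_v(X_1),\dots,\mu_v(X_k))$ is continuous, and takes values in an affine space of dimension $k(m-1)\le d-1$. So for some $v$, the distributions $\mu_v$ and $\mu_{-v}$ have the same input marginals $w_1,\dots,w_k$.

Their average $\bar\mu$ also has these marginals, and $w_ih=\frac12w_i(h+v)+\frac12w_i(h-v)$. Apply convexity of $F$ and joint convexity of $\boldsymbol D$ to the first line of (2):
$$L(h)\le Inc_h(\bar\mu)\le\tfrac12Inc_{h+v}(\mu_v)+\tfrac12Inc_{h-v}(\mu_{-v})<\tfrac12\big(L(h+v)+L(h-v)\big)+\varepsilon.$$
Bound the right side by its maximum over $\Sigma$, and let $\varepsilon\to0$. □

**Proof of Proposition 7.** Let $P$ be the compact convex set of $k$-tuples $\nu=(\nu_i)$ of distributions on $[m]\times[n]$. Let $\Phi(\nu)\in[0,\infty]$ be the infimum of $F(\mu)$ over all $\mu$ with these marginals. Then $\Phi$ is convex and somewhere finite. Put $J_h(\nu)=\sum_i\beta_i\boldsymbol D(\nu_i\|w_ih)$, so that $L(h)=\inf_P(\Phi+J_h)$.

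Fix $h\in\mathcal H^\circ$. Then $J_h$ is convex and continuous on $P$, so the infimum is unchanged if $\Phi$ is replaced by its lower semicontinuous hull. That hull is the supremum of the affine minorants $u$ of $\Phi$.

The minimax theorem (Sion 1958) allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, for a continuous convex–concave function. Apply it to $(\nu,u)\mapsto u(\nu)+J_h(\nu)$. For each $\varepsilon>0$, we obtain an affine $u\le\Phi$ with $\min_P(u+J_h)\ge L(h)-\varepsilon$.

Write $u(\nu)=\sum_i\mathbb E_{\nu_i}u_i$. For every $h'\in\mathcal H$, formula (1) gives
$$L(h')\ge\min_P(u+J_{h'})=\sum_{i=1}^k\min_x\big[-\beta_i\log\Lambda_{ix}(h'_x)\big],\qquad\Lambda_{ix}(p)=\sum_yp(y)\,e^{-u_i(x,y)/\beta_i}.$$

For each $x$, minimize $\Lambda_{kx}(p)$ over distributions $p$ with $\Lambda_{ix}(p)=\Lambda_{ix}(h_x)$ for all $i<k$. This feasible, bounded linear program has $k$ equality constraints, counting normalization. It therefore has an optimal vertex $h'_x$ with at most $k$ nonzero entries. Passing from $h$ to $h'$ increases none of the $\Lambda_{ix}$, so $L(h')\ge L(h)-\varepsilon$. □

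**Proof of Corollary 7.1.** We have $\bar{\mathrm H}=\log n$ at the uniform cpd, and $\bar{\mathrm H}\le\log k$ when each row has at most $k$ nonzero entries. If the uniform error is $\varepsilon$, Proposition 7 gives $\log n-\varepsilon\le\log k+\varepsilon$. This is the lower bound.

For equality, let $\pi:[n]\to[k]$ have fibers of size $n/k$, and let $\pi h$ be the induced cpd on $[k]$. The chain rule gives
$$0\le\bar{\mathrm H}(h)-\bar{\mathrm H}(\pi h)\le\log(n/k).$$
So it suffices to approximate $\bar{\mathrm H}(\pi h)+\frac12\log(n/k)$ arbitrarily well. For $k=1$ this is a constant, which a cost edge and an isolated copy produce.

For $2\le k\le m$ we have $k(m-1)\ge m(k-1)$. Theorem 3(c), applied with $k$ labels, then gives approximating contexts with $k$ copies of $\pi h$. Replace each copy $X_i\to Y_i$ by a copy of $h$ from $X_i$ to a new variable $Y_i'$, followed by the deterministic edge $\pi:Y_i'\to Y_i$. By the chain rule for relative entropy, minimizing over the conditional distribution of $Y_i'$ recovers the original term. Hence the loss is unchanged. □

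### B.3 Proofs for Section 5

Both theorems use the following observation. Suppose that $L\ge0$ and that $L^B$ is concave in the logits. Then $L$ is continuous. For $g\in\mathcal H^\circ$, a supergradient $-N^g$ at $\theta=\log g$ gives
$$L^B(z)\le L(g)+\sum_{x,y}N^g(x,y)\log\frac{g(y|x)}{z(x,y)}\quad\text{for all }z>0.\tag{11}$$
Taking $z$ to be $g$ with row $x$ rescaled shows that $\sum_yN^g(x,y)=B_x$. Taking $z$ to be $g$ with one entry decreased towards $0$ keeps the left side nonnegative, which shows that $N^g\ge0$. The tables $N^g$ are thus bounded. For a countable dense $G\subseteq\mathcal H^\circ$, it follows that
$$L(h)=\inf_{g\in G}\Big[L(g)+\sum N^g\log(g/h)\Big]\quad\text{for all }h\in\mathcal H^\circ.\tag{12}$$
In both constructions below, $W$ ranges over $G$.

**Proof of Theorem 8.** *Necessity.* Set every $B_x=\sum_i\beta_i$. By (2), $L^B(e^\theta)$ is an infimum of functions of the form
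$$\text{const}-\sum_{x,y}N_\mu(x,y)\,\theta(x,y)-\sum_x\Big(B_x-\sum_yN_\mu(x,y)\Big)\log\sum_ye^{\theta(x,y)}.$$
Each is concave, since log-sum-exp is convex and the coefficients in parentheses are nonnegative.

*Sufficiency.* Let $\beta=\sum_xB_x$ and $c(g)=L(g)+\sum N^g\log(ng)$. Evaluating (11) at the uniform cpd shows that $c(g)\ge0$.

The condition on $k$ says that $k\le m(k-n)$. So we can assign owners $o(i)\in[m]$, with no input owning more than $k-n$ copies. Choose injections $\sigma(x,\cdot):[n]\to[k]$ into the copies that $x$ does not own.

Set $w_i^g(x)=N^g(x,y)/\beta$ if $i=\sigma(x,y)$, and $w_i^g(x)=0$ for the other $x\ne o(i)$. These values sum to at most $1$; give the remainder to $o(i)$. The context consists of:

- $k$ copies $X_i\to Y_i$, each with confidence $\beta$;
- a cost edge $c(W)$;
- edges $W\to X_i$ with cpds $g\mapsto w_i^g$ and infinite confidence;
- cost edges, with values in $\{0,\infty\}$, that force $Y_i=y$ whenever $X_i=x$ and $i=\sigma(x,y)$.

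Consider any $\mu$ of finite incompatibility. If $i=\sigma(x,y)$, input $x$ of copy $i$ contributes
$$\beta\,\mu(X_i=x)\log\frac1{h(y|x)}=\mathbb E_\mu N^W(x,y)\,\log\frac1{h(y|x)}.$$
Every other input contributes a nonnegative amount, which is zero if we choose $\mu(Y_i|x)=h_x$. The distribution of $W$ is unrestricted. So the loss is $\inf_{g\in G}\big[c(g)-\sum N^g\log h\big]$, which equals $L(h)+\beta\log n$ by (12). □

**Proof of Theorem 9.** *Necessity.* Suppose blank edge $i$ has target $Y_i$ and receives row $x_i$. The confidences in row $x$ sum to $B_x$, so the normalizing terms cancel, leaving
$$L^B(z)=\inf_\mu\Big[F(\mu)+\sum_i\beta_i\sum_y\mu(Y_i=y)\log\frac{\mu(Y_i=y)}{z(x_i,y)}\Big].$$
The bracket is jointly convex in $(\mu,z)$, and affine in $\log z$. Hence its infimum over $\mu$ is convex in $z$ and concave in the logits.

*Sufficiency.* Put $\nu_x^g=N^g(x,\cdot)/B_x$ and
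$$c(g)=L(g)-\sum_xB_x\boldsymbol D(\nu_x^g\,\|\,g_x).$$
Letting $z\in\mathcal H^\circ$ tend to $\nu^g$ in (11) shows that $c(g)\ge0$.

The context has a cost edge $c(W)$ and a variable $Y_x$ for each $x$. Into $Y_x$ go an edge from $W$, with cpd $g\mapsto\nu_x^g$ and infinite confidence, and the belief $h_x$, with confidence $B_x$. Taking $W=g$ with certainty gives incompatibility $L(g)+\sum N^g\log(g/h)$. By (12), the loss is at most $L(h)$.

For the reverse inequality, fix $h\in\mathcal H^\circ$. By (11) with $g=h$, the convex function $L^B$ has a smooth majorant that touches it at $h$. Any subgradient there must equal the majorant's gradient, $-N^h/h$. Thus
$$L^B(z)\ge L(h)+\sum_xB_x\Big(1-\sum_y\frac{\nu_x^h(y)}{h(y|x)}\,z(x,y)\Big)\quad\text{for all }z>0.\tag{13}$$

Fix $\varepsilon>0$, and let $a(x,y)=\nu_x^h(y)/h(y|x)+\varepsilon$. Combine (11) and (13) at $z(x,y)=(\nu_x^g(y)+\delta)/a(x,y)$, and let $\delta\to0$. The parentheses in (13) have nonnegative limits, so
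$$L(h)\le c(g)+\sum N^g\log a\quad\text{for every }g\in G.\tag{14}$$

Any $\mu$ of finite incompatibility has $\mu(Y_x)=\mathbb E_\mu\nu_x^W$. Also, $\mathbb E_{h_x}a(x,\cdot)=1+\varepsilon$. By (1) and (14),
$$Inc_h(\mu)\ge\mathbb E_\mu\Big[c(W)+\sum N^W\log a\Big]-\sum_xB_x\log(1+\varepsilon)\ge L(h)-\sum_xB_x\log(1+\varepsilon).$$
Let $\varepsilon\to0$. □

**Proof of Corollary 9.1.** By Theorem 9, inequality (13) holds with $m=1$. Put $\Lambda_h(p)=\sum_y\nu^h(y)p(y)/h(y)$, and take $z=p/\Lambda_h(p)$. This gives
$$e^{-L(p)/B}\le e^{-L(h)/B}\Lambda_h(p),$$
with equality at $p=h$. So $e^{-L/B}$ is a minimum of linear functions, and is concave. The exponential of a nonconstant affine function is not concave. □

### B.4 Proof for Section 6

**Proof of Proposition 10.** Write $L=\psi(\boldsymbol D_f)$, and let $B=(r,s)$ be the total confidences in $p$ and $q$. Both are positive, since $L$ depends on both arguments.

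Fix $p\ne q$, vectors $u,v\in\mathbb R^n$ that each sum to zero, and real numbers $a,b$. By Theorem 9, $L^B$ is convex along the line
$$\varepsilon\mapsto\big((1+a\varepsilon)p+\varepsilon u,\ (1+b\varepsilon)q+\varepsilon v\big).$$
Its second derivative at $0$ is
$$\partial^2_{(u,v)}L-2a\,\partial_{(u,0)}L-2b\,\partial_{(0,v)}L+ra^2+sb^2\ge0.$$
Minimizing over $a$ and $b$ gives
$$\partial^2_{(u,v)}L\ge\frac{(\partial_{(u,0)}L)^2}r+\frac{(\partial_{(0,v)}L)^2}s.\tag{15}$$

Let $t_y=p(y)/q(y)$. Take any $v$ with $\sum v_y=\sum v_yt_y=0$, and put $u_y=t_yv_y$. Moving in direction $(u,v)$ preserves the ratios $t_y$. So $\boldsymbol D_f$ is affine in that direction, with slope $E=\sum v_yf(t_y)$. Its derivative in direction $(u,0)$ is $E_1=\sum v_yt_yf'(t_y)$. Inequality (15) becomes
$$\psi''E^2\ge(\psi')^2\Big(\frac{E_1^2}r+\frac{(E-E_1)^2}s\Big),\tag{16}$$
with the derivatives of $\psi$ evaluated at $\boldsymbol D_f(p\|q)$. In particular, $E=0$ implies $E_1=0$. So the vector $(t_yf'(t_y))_y$ lies in the span of $(1)_y$, $(t_y)_y$ and $(f(t_y))_y$.

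Any positive vector $t$ with entries on both sides of $1$ is the ratio vector of some positive pair $(p,q)$. Take $t=(\frac12,2,3,\tau,\dots,\tau)$, for arbitrary $\tau>0$. By strict convexity of $f$, the first three coordinates determine the coefficients of the linear combination, independently of $\tau$. The fourth coordinate then gives constants $\alpha,c_0,c_1$ with
$$\tau f'(\tau)=\alpha f(\tau)+c_1\tau+c_0\quad\text{for all }\tau>0.$$
Hence $f$ is smooth and $\tau f'''=(\alpha-2)f''$, so $f''$ is a positive multiple of $\tau^{\alpha-2}$. It follows that $\boldsymbol D_f$ is a positive multiple of
$$\frac{\sum_yp(y)^\alpha q(y)^{1-\alpha}-1}{\alpha(\alpha-1)},$$
read as $\boldsymbol D(p\|q)$ when $\alpha=1$ and as $\boldsymbol D(q\|p)$ when $\alpha=0$.

We also obtain $E_1=\alpha E$. Whenever $t$ has three distinct entries, we can choose $v$ with $E\ne0$, and (16) gives
$$\psi''\ge\omega\,(\psi')^2,\qquad\omega=\frac{\alpha^2}r+\frac{(1-\alpha)^2}s>0.$$
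Such pairs $(p,q)$ are dense, so by continuity this holds throughout $(0,R)$. In particular, $\psi''>0$.

The same inequality says that $e^{-\omega\psi}$ is concave. It is also positive and strictly decreasing on $(0,R)$, which forces $R<\infty$. The divergence displayed above is bounded only when $0<\alpha<1$, and it then has the stated form. □
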